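# On Estimating the Optimum of a Sparse Objective Function from Polynomially Many Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the minimum of a function on $[0,1]^d$ can be estimated from its values at $k$ uniform random points, without using the points themselves. We consider sums of bounded Lipschitz terms in which each variable interacts with boundedly many others.

For every class of such functions that contains the one-dimensional ones and is closed under direct sums, we find the limit of the minimax error divided by $d$, when $k\sim d^a$ and $a>0$ is not an integer. The limit is a step function of $a$, and linear combinations of sample cumulants approach it. For banded functions, convex or not, and for smooth strongly convex functions on graphs of subexponential growth, polynomially many outcomes give error $\varepsilon d$, for every fixed $\varepsilon>0$. For separable functions the critical exponent $a$ is $\exp\{(\frac14+o(1))\log^2(1/\varepsilon)\}$. For general interaction graphs of degree 12, no polynomial suffices when $\varepsilon<1/16$.

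**Keywords:** random search, endpoint estimation, extreme values, cumulants, minimax error

**AMS Subject Classification:** 62G32, 62C20, 60G70, 90C26

## 1. Introduction

A run of a stochastic optimizer ends with an objective value, its outcome, and leaves open how far this value is from the optimum. Hüsler, Cruz, Hall and Fonseca (2003) treat this as a statistical question. They regard the optimum as the left endpoint of the outcome distribution and point to the interest of estimating it nonparametrically. For random search near a nondegenerate minimum they derive a Weibull limit. They also observe a *transition state*, in which the outcomes are still far from the optimum and the fitted endpoint is far from it too.

The established estimators of the optimum use the smallest order statistics, see de Haan (1981), Hall (1982), Zhigljavsky and Žilinskas (2008), Hüsler (2010) and de Carvalho (2011). Their theory keeps the dimension $d$ fixed and needs outcomes close to the endpoint. In high dimension this typically takes exponentially many evaluations, so every feasible sample is in the transition state. Pepelyshev *et al.* (2018) show that these estimators suffer from the curse of dimensionality. Giddings *et al.* (2014) review the difficulties met in combinatorial problems.

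We determine what a sample of polynomial size reveals about the optimum. Our objective functions are *sparse*: they are sums of bounded Lipschitz terms on $[0,1]^d$, with an interaction graph of bounded degree. An outcome is the value at one uniform random point. Errors are measured in units of $d$, the typical order of the gap between an outcome and the optimum, and $d\to\infty$. We prove the following.

- If $d^{J-2}\ll k\ll d^{J-1}$, then $k$ outcomes are worth exactly as much, in the minimax sense, as the first $J$ cumulants of their distribution. This holds in every class that contains the one-dimensional functions and is closed under direct sums (Theorem 1).
- On general graphs of degree 12, no polynomial number of outcomes estimates the optimum consistently (Theorem 2).
- Under a mixing condition, every fixed accuracy is reached with polynomially many outcomes (Theorem 3). The condition holds for banded functions of fixed width, including the chained Rosenbrock function and functions with exponentially many local minima. It also holds for uniformly smooth and strongly convex functions on graphs of subexponential growth.
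- For separable functions, accuracy $\varepsilon$ takes $d^{a(\varepsilon)+o(1)}$ outcomes, where $\log a(\varepsilon)\sim\frac14\log^2(1/\varepsilon)$ as $\varepsilon\to0$ (Theorem 4).

Several ingredients are known. Physicists extrapolate free energies and ground state energies from cumulants, e.g. Zwanzig (1954) and Horn and Weinstein (1984). Rigorous extrapolation through a zero-free region is the interpolation method of Barvinok (2016), where the coefficients are computed from a description of the function. That strong mixing gives a zero-free region goes back to Dobrushin and Shlosman (1987); we prove the version we need. Lower bounds by matching moments follow Lepski *et al.* (1999) and Cai and Low (2011), see also Daskalakis and Papadimitriou (2015) for sums of indicators. To our knowledge, the minimax limit, the polynomial sample bounds for the optimum and the sharp exponent are new.

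Section 2 fixes the setting and contrasts extremes with cumulants. Section 3 proves the main results. Section 4 treats longer runs and another optimizer.

## 2. Illustration Using Random Search

### 2.1. Behavior of the Extremes

Fix an integer $\Delta\ge0$. We call $g:[0,1]^d\to\mathbb R$ *sparse* if it comes with a graph on $\{1,\dots,d\}$ of degree at most $\Delta$ and a decomposition

$$g(x)=\sum_S g_S(x_S),\qquad \sum_{S\ni v}\|g_S\|\le1\quad\text{for every }v. \tag{1}$$

Here $S$ runs over the nonempty cliques, and $\|g_S\|$ is the larger of the supremum norm and the Lipschitz constant for the $\ell^1$ distance. The bound 1 is a choice of units. It implies that $|g|\le d$ and that $g$ is 1-Lipschitz in each coordinate.

We call $g$ *banded of width $r$* if the graph joins $i$ and $j$ exactly when $0<|i-j|\le r$, and *separable* if $r=0$. The chained Rosenbrock function $\sum_{i<d}[(1-x_i)^2+100(x_{i+1}-x_i^2)^2]$ on a box $[-b,b]^d$ is banded of width 1, after a rescaling that does not depend on $d$.

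The outcomes are $Y_i=g(X_i)$, with $X_i$ independent and uniform on the cube. Put $M_k=\min_{i\le k}Y_i$. By the bounded differences inequality (McDiarmid, 1989),

$$P\{\pm(Y_1-EY_1)\ge t\}\le e^{-2t^2/d}. \tag{2}$$

Hence all $k$ outcomes lie within $\sqrt{d\log k}$ of the mean, with probability at least $1-2/k$. If $EY_1-g_{\min}$ is of order $d$ and $k$ is subexponential, then $M_k$ covers a vanishing fraction of this gap.

An estimator that uses only outcomes is unaffected by measure preserving changes of coordinates, even those that defeat every optimizer. For instance, cut the cube into $q^d$ equal cubes and rearrange them by a uniform random permutation. Whatever the optimizer does, each new cell it visits is a uniformly distributed cell of the original cube, and $g$ varies by at most $d/q$ on it. By (2), $k$ evaluations find a value below $EY_1-(\varepsilon+1/q)d$ with probability at most $ke^{-2\varepsilon^2d}$. The distribution of the $Y_i$, however, is unchanged.

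### 2.2. Behavior of the Cumulants

Let $\kappa_j=\kappa_j(g)$ be the $j$-th cumulant of $Y_1$, and put $\kappa_0=d$. Expand $\kappa_j$ into joint cumulants of $j$ terms of (1). Such a joint cumulant vanishes unless the $j$ cliques are connected through their intersections. Therefore

$$|\kappa_j|\le C_{j,\Delta}\,d. \tag{3}$$

We estimate $\kappa_1$ by the sample mean $\hat\kappa_1$. For $j\ge2$ we use a formula of Good (1975). Let $\omega=e^{2\pi i/j}$ and $A=\sum_{l=1}^j\omega^lY_l$. The cumulants of $A$ of order less than $j$ vanish, so $EA^j=j\kappa_j$. Let $\hat\kappa_j$ be the average of $\operatorname{Re}(A^j)/j$ over $\lfloor k/j\rfloor$ disjoint groups of outcomes. Centering the $Y_l$ does not change $A$, so (2) gives $E|A|^{2j}\le C_jd^j$. Thus, for $k\ge j$,

$$E|\hat\kappa_j-\kappa_j|\le C_j\,d^{j/2}k^{-1/2}. \tag{4}$$

A Gaussian example shows how cumulants can locate a distant endpoint. Let $g(x)=g_{\min}+|x-x^*|^2$ and $X\sim N(\xi,I)$, and put $b=|\xi-x^*|^2$. Then $\kappa_1=g_{\min}+d+b$, $\kappa_2=2(d+2b)$ and $\kappa_3=8(d+3b)$. Hence

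$$g_{\min}=\kappa_1-\kappa_2+\kappa_3/8,$$

however far from $x^*$ the search is centered. We now look for approximate identities of this kind that hold over nonparametric classes.

## 3. Analytical Results

### 3.1. The Minimax Error

Let $\mathcal G=\bigcup_d\mathcal G_d$ be a class of sparse functions with a common $\Delta$, where $\mathcal G_d$ contains those of dimension $d$. Define

$$R(d,k)=\inf_T\sup_{g\in\mathcal G_d}\frac{E|T(Y_1,\dots,Y_k)-g_{\min}|}{d},$$

$$e_J=\inf_{a_0,\dots,a_J\in\mathbb R}\ \sup_d\ \sup_{g\in\mathcal G_d}\frac1d\Big|g_{\min}-\sum_{j=0}^Ja_j\kappa_j(g)\Big|.$$

We call $\mathcal G$ *additive* if it contains all sparse functions of dimension 1 and is closed under direct sums $(x,x')\mapsto g(x)+g'(x')$. The banded functions of a given width form an additive class, and so do all sparse functions with a given $\Delta$.

**THEOREM 1** *Let $J\ge2$, $d\to\infty$ and $k=k(d)$.*

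*(a) If $k/d^{J-2}\to\infty$, then $\limsup R(d,k)\le e_J$.*

*(b) If $\mathcal G$ is additive and $k/d^{J-1}\to0$, then $\liminf R(d,k)\ge e_J$.*

Let $a(\varepsilon)$ be the infimum of all $a>0$ with $\limsup R(d,\lceil d^a\rceil)\le\varepsilon$. For an additive class the theorem gives

$$a(\varepsilon)=\min\{J\ge2:e_J\le\varepsilon\}-2, \tag{5}$$

where the minimum of the empty set is $\infty$.

For (b) we use a family of one-dimensional terms. Let $\mathcal F$ consist of the densities $2+P$ on $[0,\frac12]$, where $P$ is a polynomial of degree at most $J$ with integral 0 and $|P|,|P'|\le1$. It has three properties.

(i) Each density is at least 1 on its support. Its quantile function is therefore a sparse function of dimension 1, with minimum 0, whose outcome has that density.

(ii) The vectors of the first $J$ cumulants fill a ball of some radius $r_0>0$ around the vector for $P=0$. Indeed, on the polynomials of degree at most $J$ with integral 0, the map $P\mapsto(\int y^jP(y)dy)_{1\le j\le J}$ is a linear isomorphism.

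(iii) The characteristic functions are bounded in modulus by $(1+ct^2)^{-1/2}$, for some $c>0$. Indeed, they are bounded by $\frac12+\frac12|\sin(t/4)/(t/4)|$ and, by partial integration, by $7/|t|$.

**LEMMA 1** *Fix $J\ge2$, $p\ge1$ and $\delta>0$. Consider two sums, each of at most $d$ independent variables of modulus at most $p$, of which at least $\delta d$ have a density in $\mathcal F$. If the first $J$ cumulants of the sums agree, then their densities satisfy*

$$\int(\sqrt{f_1}-\sqrt{f_2})^2\le Cd^{1-J}.$$

*Proof:* We use an Edgeworth expansion (cf. Petrov, 1975), and may assume that $d$ is large. Standardize the sums by their common mean and variance. The variance is of exact order $d$, so the standardized cumulants of either sum satisfy $|\lambda_j|\le C_jd^{1-j/2}$.

Let $\phi$ be the standard normal density and $q=4J$. For $\nu=1,2$ define a polynomial $H_\nu$ by requiring $\phi H_\nu$ to have Fourier transform

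$$e^{-t^2/2}\sum_{l=0}^q\frac1{l!}\Big(\sum_{j=3}^q\lambda_j\frac{(it)^j}{j!}\Big)^l, \tag{6}$$

with the $\lambda_j$ of the $\nu$-th sum.

For $|t|\le d^{1/12}$ the inner sum is $O(d^{-1/4})$. The Taylor remainder of the logarithm of the characteristic function is $O(|t|^{q+1}d^{(1-q)/2})=O(d^{-J})$. So the characteristic function differs from (6) by $O(d^{-J}e^{-t^2/2})$ in this range. For $|t|>d^{1/12}$, property (iii) bounds it by $(1+c't^2/d)^{-\delta d/2}$, which is at most $C_m|t|^{-m}$ for every fixed $m$ and large $d$. Fourier inversion gives

$$\sup|f_\nu-\phi H_\nu|\le Cd^{-J}.$$

The coefficients of $H_\nu$ are fixed polynomials in $\lambda_3,\dots,\lambda_q$, and $H_\nu=1$ when these vanish. Hence $H_\nu\ge\frac12$ on $|y|\le\log d$. Since the $\lambda_j$ of the two sums agree for $j\le J$, we also have

$$|H_1(y)-H_2(y)|\le Cd^{(1-J)/2}(1+|y|)^C.$$

On $|y|\le\log d$ this yields

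$$(\sqrt{f_1}-\sqrt{f_2})^2\le3|f_1-\phi H_1|+3|f_2-\phi H_2|+3\phi\,(H_1-H_2)^2,$$

with integral $O(d^{1-J})$. On $|y|>\log d$ we bound the integrand by $f_1+f_2$. Both densities vanish for $|y|>C\sqrt d$, so this part contributes $O(d^{1/2-J})$. ■

*Proof of Theorem 1:* (a) Take nearly optimal coefficients in the definition of $e_J$, and put $T=a_0d+\sum_{j=1}^Ja_j\hat\kappa_j$. By (4), the sampling error divided by $d$ is $O(d^{J/2-1}k^{-1/2})$, which tends to 0.

(b) For $g\in\mathcal G_d$ put $c(g)=(\kappa_1,\dots,\kappa_J)/d$ and $m(g)=g_{\min}/d$. Let $K$ be the closure of the set of all pairs $(c(g),m(g))$. It is compact by (3). It is convex, because direct sums produce all rational convex combinations. Let

$$2D=\max\{m-m':(c,m)\in K,\ (c,m')\in K\}.$$

For $\eta>0$ the compact convex sets $K\pm(0,D+\eta)$ are disjoint, so a hyperplane separates them strictly. They are vertical translates of each other, so this hyperplane is the graph of an affine function of $c$. That function is within $D+\eta$ of $m$ on $K$. Hence $e_J\le D$, and it suffices to prove $\liminf R(d,k)\ge D$.

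Fix $\delta\in(0,1)$ and $0<\eta<\delta r_0$. Choose $g,g'\in\mathcal G$ with

$$|c(g)-c(g')|\le\eta,\qquad m(g)-m(g')\ge2D-\eta.$$

By taking direct sums of copies we may give them a common dimension $p$. Put $N=\lfloor(1-\delta)d/p\rfloor$ and $N'=d-Np\ge\delta d$.

We form two members of $\mathcal G_d$. The first is the direct sum of $N$ copies of $g$ and $N'$ terms from (i) with $P=0$. The second is the direct sum of $N$ copies of $g'$ and $N'$ terms from (i) whose cumulant vector is shifted by $(Np/N')(c(g)-c(g'))$. Property (ii) allows this shift.

The two outcome distributions have exactly the same first $J$ cumulants, while the minima differ by at least $Np(2D-\eta)$. By Lemma 1, the squared Hellinger distance between the two samples of size $k$ is $O(kd^{1-J})$. Their total variation distance therefore tends to 0. For any estimator, the two mean absolute errors add up to at least the difference of the minima times one minus this distance. Thus

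$$\liminf R(d,k)\ge(1-\delta)(D-\eta/2).$$

Let $\eta\to0$ and then $\delta\to0$. ■

So in an additive class, every accuracy is reached with polynomially many outcomes if and only if $e_J\to0$. Sparsity alone does not ensure this.

**THEOREM 2** *For the class of all sparse functions with $\Delta=12$ we have $e_J\ge1/16$ for every $J$. Hence $\liminf R(d,k)\ge1/16$ whenever $k$ is bounded by a polynomial in $d$.*

*Proof:* There is a 12-regular graph without cycles of length at most $J$ (Erdős and Sachs, 1963). Let it have $d$ vertices and $6d$ edges. Put $s_i=2x_i-1$. For signs $b_{ij}$ on the edges, the function

$$g_b(x)=\frac1{24}\sum_{\{i,j\}}b_{ij}s_is_j$$

satisfies (1). It is multilinear, so it has a minimum point at a corner of the cube.

If all signs are $-1$, the minimum is $-d/4$. For independent fair signs, Hoeffding's inequality shows that a given corner has value at most $-d/8$ with probability at most $e^{-3d/4}<2^{-d}$. So for some $b$ the minimum exceeds $-d/8$.

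Now expand a moment of $g_b(X)$ of order at most $J$. A product of edge terms has mean zero unless every vertex occurs an even number of times. In that case the edges of odd multiplicity form a subgraph with even degrees and at most $J$ edges. It contains no cycle, so it is empty. The first $J$ moments therefore do not depend on $b$. This gives $e_J\ge1/16$, and Theorem 1(b) gives the rest. ■

### 3.2. Classes in Which the Optimum Can Be Estimated

Let $Z(z)=Ee^{-zY_1}$. For $B\ge1$, a cube of side $1/B$ containing a minimum point has volume $B^{-d}$, and $g\le g_{\min}+d/B$ on it. Hence

$$g_{\min}\le-\frac{\log Z(B)}B\le g_{\min}+d\,\frac{1+\log B}B. \tag{7}$$

The cumulants give the Taylor coefficients of $\log Z$ at 0, so we must continue this function from 0 to $B$. Hyperbolic distances refer to the metric $2|dw|/(1-|w|^2)$ on the unit disc.

**LEMMA 2** *Let $B\ge1$. Let $U\subset\{\operatorname{Re}z>-1\}$ be a simply connected domain that is symmetric about the real axis and contains $[0,B]$. Assume that $Z$ has no zero in $U$, for any $g\in\mathcal G$. Let $\rho$ be the hyperbolic distance from 0 to $B$ in $U$. Then there are continuous real functions $a_0,\dots,a_J$ on $[0,B]$ and a constant $C$, all independent of $g$ and $d$, such that*

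$$\Big|\log Z(\beta)-\sum_{j=0}^Ja_j(\beta)\kappa_j\Big|\le4d\,e^\rho\exp(-Je^{-\rho}),\qquad(\log Z)''(\beta)\le Cd$$

*for $0\le\beta\le B$. In particular,*

$$e_J\le\frac{1+\log B}B+4e^\rho\exp(-Je^{-\rho}). \tag{8}$$

*Proof:* The function $F(z)=d^{-1}\log Z(z)-z$ is analytic on $U$, with $F(0)=0$. Since $0\le g+d\le2d$, we have $\operatorname{Re}F\le2$.

Let $\psi$ map the unit disc conformally onto $U$, with $\psi(0)=0$ and $\psi'(0)>0$. It has real coefficients and maps an interval $[0,w_0]$ onto $[0,B]$. Here $(1+w_0)/(1-w_0)=e^\rho$, so $1-w_0\ge e^{-\rho}$.

Write $F(\psi(w))=\sum_{j\ge1}b_jw^j$. Carathéodory's inequality gives $|b_j|\le4$. Each $d\,b_j$ is a real linear combination of $\kappa_0,\dots,\kappa_j$, with coefficients depending only on $\psi$. Truncating after $J$ terms costs at most $4w_0^{J+1}/(1-w_0)$ on $[0,w_0]$, which proves the first bound. Differentiating the series twice proves the second. Finally, (8) follows from (7). ■

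We next give a condition that provides such a domain. For $\Lambda\subset\{1,\dots,d\}$ and $x\in[0,1]^d$, let

$$Z_\Lambda(z,x)=\int e^{-zg(x)}\,dx_\Lambda,$$

a function of the coordinates outside $\Lambda$. Where it is nonzero, let $\mu_\Lambda^{z,x}$ be the complex measure on $[0,1]^\Lambda$ with density $e^{-zg}/Z_\Lambda$. Write $\mu_{\Lambda,v}^{z,x}$ for its marginal at $v$, and $\|\cdot\|_1$ for the $L^1$ norm of a density. Let $\mathcal B(v,q)$ be the ball of radius $q$ around $v$ in the graph.

**Condition (M).** For every $B\ge1$ there are integers $q,N\ge1$ such that the following holds for all $g\in\mathcal G$. Every ball of radius $q+1$ has at most $N$ vertices, and

$$\|\mu_{\Lambda,v}^{\beta,x}-\mu_{\Lambda,v}^{\beta,x'}\|_1\le\frac1{12N}$$

whenever $0\le\beta\le B$, $v\in\Lambda\subset\mathcal B(v,q)$, and $x,x'$ agree on $\mathcal B(v,q)$.

**THEOREM 3** *If $\mathcal G$ satisfies (M), then $e_J\to0$. Hence for every $\varepsilon>0$ there is $a<\infty$ such that $R(d,\lceil d^a\rceil)\le\varepsilon$ for all large $d$. This is achieved by an affine function of finitely many $\hat\kappa_j$.*

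*Proof:* Fix $B$, and take $q,N$ from (M). If $|\Lambda|\le N$, the terms of (1) that meet $\Lambda$ add up to at most $N$ in modulus, and the other terms factor out of $Z_\Lambda$. So there is $\eta\in(0,1)$, depending only on $N$, such that

$$Z_\Lambda(z,x)\ne0,\qquad\|\mu_\Lambda^{z,x}-\mu_\Lambda^{\beta,x}\|_1\le\frac1{12N} \tag{9}$$

for $|\Lambda|\le N$, $\beta\in[0,B]$ and $|z-\beta|\le\eta$.

Fix $g$ and $\beta$. Call a point of the disc $|z-\beta|\le\eta$ *good* if

$$\int|Z_{\Lambda\setminus v}(z,x)|\,dx_v\le(1+1/N)\,|Z_\Lambda(z,x)| \tag{10}$$

for all $\Lambda$ of any size, all $v\in\Lambda$ and all $x$. The good points form a closed set containing $\beta$. We show that this set is also open in the disc.

Let $z$ be good. Iterating (10) gives

$$\int|Z_{\Lambda\setminus S}|\,dx_S\le(1+1/N)^{|S|}|Z_\Lambda|\qquad\text{for }S\subset\Lambda.$$

Taking $S=\Lambda$ shows that no $Z_\Lambda$ vanishes. If $|S|\le N$, the inequality shows that the marginal of $\mu_\Lambda^{z,x}$ on $S$ has norm at most $e$.

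Given $v\in\Lambda$, let $\Lambda'=\Lambda\cap\mathcal B(v,q)$, and let $S$ consist of the vertices of $\Lambda$ at distance $q+1$ from $v$. The measure $\mu_{\Lambda'}^{z,x}$ depends only on coordinates in $\mathcal B(v,q+1)$. By Fubini's theorem, $\mu_{\Lambda,v}^{z,x}$ is therefore the integral of $\mu_{\Lambda',v}^{z,x'}$ over $x'_S$ against the marginal of $\mu_\Lambda^{z,x}$ on $S$, where $x'=x$ outside $S$.

By (9) and (M), each integrand is within $1/(6N)$ of the probability measure $\mu_{\Lambda',v}^{\beta,x}$. The marginal on $S$ has total mass 1 and norm at most $e$. Hence

$$\|\mu_{\Lambda,v}^{z,x}\|_1\le1+\frac e{6N}<1+\frac1{2N}.$$

This is (10) with a smaller constant. By continuity and compactness of the cube, all points of the disc near $z$ are good.

The whole disc is thus good. Taking $\Lambda=\{1,\dots,d\}$, we see that $Z$ has no zero in the open $\eta$-neighborhood of $[0,B]$. This neighborhood does not depend on $g$ or $d$. In (8), let $J\to\infty$ and then $B\to\infty$. The remaining claims follow from Theorem 1(a) and its proof. ■

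**EXAMPLE 1** *The banded functions of a fixed width $r$ satisfy (M).*

Split $\Lambda$ into shells according to the graph distance $l=q,q-1,\dots,0$ from $v$. Each shell has at most $2r+1$ vertices. Under $\mu_\Lambda^{\beta,x}$ the shells, read inwards, form a Markov chain. Its $q$ transition kernels involve only coordinates in $\mathcal B(v,q)$, so they are the same for $x$ and $x'$.

Changing one shell changes $g$ by at most $2r+1$. Every transition density is therefore at least $\theta=e^{-(2r+1)B}$. By Doeblin's argument, the two marginals at $v$ differ by at most $2(1-\theta)^q$ in norm. With $N=2r(q+1)+1$, this is less than $1/(12N)$ for large $q$.

**EXAMPLE 2** *Suppose that all $g\in\mathcal G$ are $C^2$ with $mI\le\nabla^2g\le LI$, for fixed $m,L>0$. Suppose that balls of radius $q$ have $e^{o(q)}$ vertices, uniformly over $\mathcal G$, as in a lattice of fixed dimension. Then (M) holds.*

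Let $N=e^{o(q)}$ bound the size of the balls of radius $q+1$. We may assume that $\beta>0$ and that $x,x'$ differ only at distance $q+1$ from $v$. Run two normally reflected diffusions on $[0,1]^\Lambda$ (Tanaka, 1979), with drift $-\beta\nabla_\Lambda g$, outside coordinates $x$ and $x'$, and the same noise $\sqrt2\,dW$. Start them in their stationary laws $\mu_\Lambda^{\beta,x}$ and $\mu_\Lambda^{\beta,x'}$.

Let $u\in\mathbb R^d$ be the difference of the two configurations, and $l_i$ the graph distance from $v$ to $i$. Put

$$V=\sum_{i\in\Lambda}e^{-2\tau l_i}u_i^2,\qquad\text{where }\tau>0\text{ and }L\Delta(e^\tau-1)\le m/2.$$

The noise cancels in $u$, and reflection can only decrease each $u_i^2$. The gradients differ by $Hu$, where $H$ is an average of Hessians. Its off-diagonal entries are bounded by $L$ and vanish off the edges. Hence

$$\sum_{i\in\Lambda}e^{-2\tau l_i}u_i(Hu)_i\ge\big(m-L\Delta(e^\tau-1)\big)V-L\Delta Ne^{-2\tau q},$$

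where the last term accounts for the edges leaving $\mathcal B(v,q)$. So $dV\le\beta(-mV+2L\Delta Ne^{-2\tau q})\,dt$, and $V\le CNe^{-2\tau q}$ after a deterministic time.

This couples the two laws so that each neighbor of $v$ differs by at most $C\sqrt Ne^{-\tau q}$. By (1), the conditional density of $x_v$ is Lipschitz in its neighbors, uniformly for $\beta\le B$. The marginals at $v$ thus differ by at most $C\sqrt Ne^{-\tau q}$, which is less than $1/(12N)$ for large $q$.

### 3.3. The Exponent for Separable Functions

For separable functions, continuation through the zero-free region is optimal, including the constant in the exponent. The lower bound moves one conjugate pair of zeros of $Z$ while keeping the endpoint fixed.

**THEOREM 4** *For the class of separable sparse functions,*

$$e_J=\exp\{-(2+o(1))\sqrt{\log J}\}\qquad(J\to\infty).$$

*Consequently $a(\varepsilon)=\exp\{(\frac14+o(1))\log^2(1/\varepsilon)\}$ as $\varepsilon\to0$.*

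*Proof:* The second claim follows from the first and (5).

*Upper bound.* Here $Z$ is a product of one-dimensional transforms. To locate its zeros it suffices to consider $Z(z)=\int_0^1e^{-zh(t)}dt$, where $h$ is 1-Lipschitz with minimum 0. Write $z=\beta+i\tau$. Since $0\le h\le1$, there is no zero with $|\tau|<1$.

Fix $0<\ell<\ell_1<\pi$. The set $\{h\le u\}$ has measure at least $u$ for $u\le1$, so $Z(\beta)\ge1/(2\beta)$ for $\beta\ge1$. Put $s=\log(A\beta)/\beta$, with $A>2$. The set $\{h>s\}$ contributes at most $1/(A\beta)$ to $Z(\beta)$. If $|\tau|s\le\ell_1$, then

$$\operatorname{Re}\big(e^{i\tau s/2}Z(z)\big)\ge\cos(\ell_1/2)\Big(\frac1{2\beta}-\frac1{A\beta}\Big)-\frac1{A\beta},$$

which is positive for a large constant $A$. For $z=e^{x+i\varphi}$ with $x$ large and $|\varphi|<\ell/x$, we have $|\tau|s\le\tan(\ell/x)(x+\log A)\le\ell_1$. So, for large $x_0$, there is no zero in

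$$U=\{\operatorname{Re}z>-1,\ |\operatorname{Im}z|<1\}\cup\{e^{x+i\varphi}:x>x_0,\ |\varphi|<\ell/x\}.$$

Both pieces are simply connected and their intersection is connected. Hence $U$ is simply connected.

The map $\omega\mapsto\exp\sqrt\omega$ sends the half-strip $\{\operatorname{Re}\omega>x_0^2,\ |\operatorname{Im}\omega|<2\ell\}$ into $U$. The map $\omega\mapsto\sinh(\pi(\omega-x_0^2)/(4\ell))$ sends it conformally onto the right half-plane. Analytic maps do not increase hyperbolic distance, so the distance from 0 to $B$ in $U$ satisfies

$$\rho\le\frac\pi{4\ell}\log^2B+O(1).$$

Take $\log B=b\sqrt{\log J}$ with $0<b<2$, and take $\ell$ so close to $\pi$ that $\pi b^2/(4\ell)<1$. Then $Je^{-\rho}$ grows at least like a positive power of $J$, and (8) gives $e_J\le\exp\{-(b+o(1))\sqrt{\log J}\}$.

*Lower bound.* Fix $0<\gamma<\frac14$, and choose $\pi<\ell<\ell'<\pi/(4\gamma)$. The constants below depend only on these numbers. Suppose that $a_0,\dots,a_J$ give error at most $\varepsilon$, where $0<\varepsilon\le\frac14$, for all sparse functions of dimension 1. The constant functions 0 and 1 show that $a_1\ge\frac12$. Define

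$$P(w)=\sum_{j=1}^J(-1)^{j-1}(j-1)!\,a_jw^j,\qquad Q(w)=wP'(w).$$

Then $Q'(0)=a_1$. We show that $Q$ is small on a circle around 0.

*Step 1: densities with a movable pair of zeros.* Since $\ell>\pi$, the function $\cos(t-\ell/2)$ takes both signs on $[0,\ell]$. So there is a continuous $V>0$ on $[0,\ell]$, symmetric about $\ell/2$, with $\int_0^\ell V(t)e^{-it}dt=0$. Put $W(t)=\int_0^t\sin(t-s)V(s)ds$. Then $W''+W=V$, and $W$ and $W'$ vanish at both 0 and $\ell$.

Let $1/w=\beta+i\tau$ with $\tau>0$, and put $\theta=\tau|w|=|\sin\arg w|$. On $[0,\ell/\tau]$ define

$$u(y)=Ae^{\beta y}W(\tau y),\qquad f_\zeta=u-2(\operatorname{Re}\zeta)u'+|\zeta|^2u''\quad(\zeta\in\mathbb C).$$

A direct calculation gives $f_w(y)=A\theta^2e^{\beta y}V(\tau y)$. Choose $A>0$ so that $f_w$ is a probability density. By partial integration, every $f_\zeta$ has integral 1, and its Laplace transform is

$$(1-\zeta z)(1-\bar\zeta z)\int_0^{\ell/\tau}e^{-zy}u(y)\,dy. \tag{11}$$

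We have $|u'|\le Cf_w/(\theta^2|w|)$ and $|u''|\le Cf_w/(\theta^2|w|^2)$. So $f_\zeta\ge f_w/2$ whenever $|\zeta-w|\le c_0\theta^2|w|$, for a small constant $c_0$. Since $|\beta|/\tau\le1/\theta$, we also have

$$\min f_w\ge c\,\theta\,|w|^{-1}e^{-\ell/\theta}.$$

*Step 2: $Q$ is small away from the real axis.* Let $|w|=e^{-x}$, and let the angle between $w$ and the real axis be at least $\ell'/x$. Since $\ell'>\ell$, the last bound is at least 2 when $x\ge x_0$, for a large constant $x_0$.

For $|\zeta-w|\le c_0\theta^2|w|$ we then have $f_\zeta\ge1$ on $[0,\ell/\tau]$. The quantile function of $f_\zeta$ is therefore a sparse function of dimension 1 with minimum 0. By (11), the $j$-th cumulants of $f_\zeta$ and $f_w$ differ by

$$2(-1)^{j-1}(j-1)!\,\operatorname{Re}(\zeta^j-w^j).$$

Both functions have the same minimum, so $|\operatorname{Re}(P(\zeta)-P(w))|\le\varepsilon$ on this disc of values $\zeta$. Carathéodory's inequality gives $|P'(w)|\le2\varepsilon/(c_0\theta^2|w|)$. Since $Q$ has real coefficients, it follows in both half-planes that

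$$|Q(w)|\le C\varepsilon x^2 \tag{12}$$

whenever $|w|=e^{-x}$, $x\ge x_0$, and $w$ makes an angle of at least $\ell'/x$ with the real axis.

*Step 3: the two remaining channels.* By (12), $|Q|\le C\varepsilon$ on the segment from $ie^{-x_0}/2$ to $ie^{-x_0}$. Bernstein's lemma states that a polynomial of degree at most $J$, bounded by 1 on $[-1,1]$, has modulus at most $(2|t|+1)^J$ at any $t\in\mathbb C$. Hence $|Q|\le C\varepsilon\,15^J$ on $|w|=e^{-x_0}$.

On $\Omega=\{\xi=x+i\varphi:x\ge x_0,\ |\varphi|\le\ell'/x\}$ consider, for either sign,

$$G(\xi)=\frac{Q(\pm e^{-\xi})}{C_1\varepsilon\,\xi^2}.$$

For large $C_1$, the subharmonic function $\log|G|$ is at most 0 on the curved sides of $\Omega$ and at most $J\log15$ on its left side. It tends to $-\infty$ at infinity. The harmonic function

$$\operatorname{Re}e^{-\gamma\xi^2}=e^{-\gamma(x^2-\varphi^2)}\cos(2\gamma x\varphi)$$

is positive on $\Omega$, because $2\gamma\ell'<\pi/2$. On the left side it is bounded below by a positive constant. The maximum principle gives $\log|G|\le CJe^{-\gamma x^2}$ on $\Omega$.

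Now let $J$ be large and take $x=\sqrt{(\log J)/\gamma}$. Together with (12), we get $|Q|\le C\varepsilon x^2$ on the whole circle $|w|=e^{-x}$. By Cauchy's estimate,

$$\tfrac12\le Q'(0)\le C\varepsilon x^2e^x.$$

Thus $e_J\ge\exp\{-(1+o(1))\sqrt{(\log J)/\gamma}\}$. Let $\gamma\to\frac14$. ■

## 4. Longer Runs and Other Optimizers

Extreme value models are also used to predict what a longer search would achieve. Under (M), a sample of polynomial size does this for every search length $n$, including lengths exponential in $d$.

**THEOREM 5** *Assume (M), and let $\varepsilon>0$. There is $J\ge2$ such that, whenever $k/d^{J-2}\to\infty$, there are statistics $T_n=T_n(Y_1,\dots,Y_k)$ with*

$$\limsup_{d\to\infty}\ \sup_{g\in\mathcal G_d}\ \sup_{n\ge1}\frac{E|T_n-EM_n|}d\le\varepsilon.$$

*Proof:* It suffices to obtain the bound $C\varepsilon$ for $\varepsilon<1$, with $C$ depending only on $\mathcal G$. Choose $B\ge1$ with $(1+\log B)/B\le\varepsilon$, and put

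$$m_n=\max\Big\{g_{\min},\ \max_{\varepsilon\le\beta\le B}\frac{-\log n-\log Z(\beta)}\beta\Big\}.$$

Lemma 2 applies, by the proof of Theorem 3. For large $J$, Lemma 2 and (4) give an estimate of $\log Z$ whose supremum error on $[0,B]$ has mean at most $\varepsilon^2d+o(d)$. By (7), this gives an estimate $T_n$ of $m_n$ with mean error at most $2\varepsilon d+o(d)$, uniformly in $n$.

It remains to compare $m_n$ with $EM_n$. Jensen's inequality gives $e^{-\beta EM_n}\le nZ(\beta)$, so $EM_n\ge m_n$.

For the other direction put $y=m_n+2\varepsilon d$. Let $u(\beta)=-(\log Z)'(\beta)$ be the mean of $g$ under the density $e^{-\beta g}/Z(\beta)$. It is nonincreasing, so $u(B)\le-\log Z(B)/B<y$. If $y\ge u(\varepsilon)$, then Lemma 2 with $B=1$ gives $EM_n\le u(0)\le y+C\varepsilon d$.

Otherwise $u(\beta)=y$ for some $\beta\in(\varepsilon,B)$. Under the corresponding density, $g$ has variance $O(d)$ by Lemma 2. So $|g-y|\le d^{2/3}$ has probability at least $\frac12$ under it, for large $d$. Changing the measure back and using the definition of $m_n$, we get

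$$nP\{Y_1\le y+d^{2/3}\}\ge\tfrac12\,nZ(\beta)\,e^{\beta(y-d^{2/3})}\ge\tfrac12\exp(2\varepsilon^2d-Bd^{2/3}).$$

The right side tends to infinity. Since $|M_n|\le d$, we conclude that $EM_n\le y+o(d)$, uniformly in $g$ and $n$. ■

**EXAMPLE 3** The upper bounds also cover some optimizers with dependent internal steps. Let $g$ be banded of width $r$, with terms whose gradients are uniformly Lipschitz. Start at a uniform random point and make a fixed number $t$ of projected gradient steps, with a fixed step size.

As a function of the starting point, the outcome is banded of width $(2t+1)r$, after division by a constant independent of $d$. Its minimum is still $g_{\min}$, because a global minimum point is a fixed point of the iteration. By Example 1 and Theorem 3, polynomially many such runs estimate $g_{\min}$ within $\varepsilon d$, even if none of them comes near it.

The evolution strategies of Hüsler *et al.* (2003) select by the total objective value, which couples all coordinates, and our theorems do not cover them. Also, the polynomial sample sizes have high degree when $\varepsilon$ is small. Theorems 1 and 4 show that, already for separable functions, no estimator based on the outcomes of random search can avoid this.
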